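# Minimax Adaptive Node-Pair Subsampling for Identifying the Number of Communities in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling makes it possible to choose the number of communities of a network that is too large to be read in full. We ask how few entries of the adjacency matrix suffice when each entry may be chosen in light of the earlier ones. We consider stochastic block models on $N$ nodes, assortative or not, with a bounded number of communities of comparable size, density at most $\rho$, and smallest normalized singular value at least $\rho\lambda$. The bounds $\rho\le 1/4$ and $\lambda$ are known. They may depend on $N$ arbitrarily, provided that $N\rho$ stays above one and $\lambda$ stays below one by fixed margins. We define an explicit quantity $Q^*(N,\rho,\lambda)$ and prove that, for every fixed $\varepsilon>0$, no adaptive design reading $N^{-\varepsilon}Q^*$ entries is uniformly consistent. Conversely, whenever $Q^*\le N^2/\mathrm{polylog}\,N$, counting edges between snowball samples is uniformly consistent with $Q^*\,\mathrm{polylog}\,N$ entries. The lower bound rests on a moment inequality for likelihood ratios that holds under arbitrary adaptive sampling.

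## 1. Introduction

The stochastic block model (SBM) is the standard setting for the theory of community detection, and most procedures for fitting it take the number of communities $K$ as an input. When the whole network is available, $K$ can be selected by penalized likelihood [11, 21], by eigenvalues [3, 15], or by stepwise goodness of fit [12]. For two symmetric communities with average degree $d$ and relative eigenvalue $\lambda$, the full-data detection threshold is the Kesten–Stigum bound $d\lambda^2=1$ [13, 17].

For very large networks, however, reading the data is the main cost. Deng, Huang, Chang and Zhang [8] therefore draw $n$ nodes once, read the corresponding $N\times n$ block of the adjacency matrix, and apply a modified Bayesian information criterion to it. At density $\rho$ they take $n$ of order $\rho^{-1}\log N$, so about $\rho^{-1}N\log N$ entries are read. This raises the question of the smallest possible cost, over all sampling designs and all criteria.

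Related questions have been studied under other objectives. Adaptive sampling for recovering the labels of all nodes is treated in [2, 22]. Pair queries have been analyzed for planted cliques [16, 19] and for finding a fixed subgraph of a random graph, where a triangle costs about $\rho^{-3/2}$ queries [5]. The closest results concern property testing of bounded-degree graphs by neighbor queries [4, 6, 10]. In particular, Chiplunkar et al. [4] test the number of clusters through a Gram matrix of random-walk collisions. They also prove an $N^{1/2+\Omega(\phi)}$ lower bound, where $\phi$ is the outer conductance. Their bounds leave the constant in the exponent open, and they do not address weak signals.

This work determines the minimax number of entries up to a factor $N^{o(1)}$. Put $d=N\rho$ and $\theta=\lambda^2$. For real $m,m_1,m_2\in[1,N]$ and integer $j$, define

$$
g(m)=\max_{j\ge0}\theta^{2j}\min(m,d^j),\qquad \mathrm{SNR}(m_1,m_2)=(\rho\theta)^2\,m_1g(m_1)\,m_2g(m_2),
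$$

$$
\mathrm{cost}(m_1,m_2)=\max\Big\{m_1m_2,\frac{m_1}{\rho},\frac{m_2}{\rho}\Big\},\qquad Q^*=\min\{\mathrm{cost}(m_1,m_2):\mathrm{SNR}(m_1,m_2)\ge1\}. \tag{1.1}
$$

If no pair is feasible, set $Q^*=N^2$. Under Assumptions (A1)–(A3) below, which describe balanced models of full rank, $Q^*N^{-o(1)}$ entries are necessary. If $Q^*\le N^2/\mathrm{polylog}\,N$, then $Q^*\,\mathrm{polylog}\,N$ entries suffice.

The formula has the following consequences. First, for a fixed signal in the sparsity regime of [8], $Q^*=\rho^{-3/2+o(1)}$. At the density $\rho=N^{-1/2}$ of their simulations, the exponent of $N$ falls from $3/2$ to the optimal $3/4$. Second, for weak signals in large networks, $Q^*$ passes through three regimes, $\rho^{-3/2}\lambda^{-3}$, $\rho^{-1}\lambda^{-6}$ and $\rho^{-3/2}\lambda^{-4}$. Third, the value of adaptivity is governed by $d\lambda^4$. If $d\lambda^4\le1$, then $Q^*$ equals the cost of subsampling only once. If $d\lambda^4$ and $1/\rho$ are polynomially large, then $Q^*$ is polynomially smaller.

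Section 2 describes the design. Section 3 states its consistency and the lower bound. Section 4 evaluates $Q^*$ in examples, and Section 5 lists the remaining questions. The proofs are in the Appendices.

## 2. Snowball-based node-pair subsampling for stochastic block model

### 2.1. Preliminaries

In an SBM with parameters $(K,\pi,B)$, the nodes receive independent labels with law $\pi$ on $[K]$. Given the labels, the entries $A_{uv}$, $u<v$, are independent Bernoulli variables. Their mean is $B_{kl}$ when $u$ and $v$ have labels $k$ and $l$.

A *design* reads entries of $A$ one at a time and then outputs $\hat K$. Each choice may depend on the earlier answers and on external randomness. The design is *one-shot* if its choices do not depend on the answers. No limit is placed on computation. Throughout, $L=\log N$.

### 2.2. Snowball-based node-pair subsampling

We first explain (1.1) informally. Finding one neighbor of a node costs about $1/\rho$ entries, so a snowball sample of $m$ nodes costs $m/\rho$. The $j$-th wave from one root holds about $\min(m,d^j)$ nodes, and two of them typically have label correlation $\lambda^{2j}$. Hence $g(m)$ is the largest sum of squared correlations per node. Reading all pairs between two such samples costs $m_1m_2$ and yields the signal $\mathrm{SNR}(m_1,m_2)$.

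A *shape* $(r,j,b)$ consists of a number of roots $r$, a depth $j\ge0$ and a nominal size $b=d_1\cdots d_j$. Here $d_t=d$ for $t<j$ and $\theta^{-2}<d_j\le d$. If $j=0$, then $b=1$. The design uses two shapes $(r,j,b)$ and $(r',j',b')$ such that

$$
L^{12}\le r\le r',\qquad \max(rb,r'b')\le NL^{-9},\qquad (\rho\theta)^2\,(rb^2\theta^{2j})\,(r'b'^2\theta^{2j'})\ge L^{50}. \tag{2.1}
$$

The powers of $L$ are not optimized. Let $h=1$ if $d\le\sqrt N$, and $h=\lceil L\rceil$ otherwise.

**Algorithm 1 (Model selection for SBM).**

1. **(Roots)** Split the first $2r+r'$ nodes into three groups of sizes $r,r,r'$. Each of these nodes is wave $0$ of its own snowball. All other nodes are *free*.
2. **(Waves)** Treat the groups in turn, using the first shape for groups 1 and 2 and the second for group 3. For each $t$ from 1 to the depth:
   - Read each pair formed by a free node and a node in wave $t-1$ of the group, independently with probability $d_t/d$.
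   - Suppose that $k$ of the pairs just read at a free node are edges, where $1\le k\le h$. Accept the node with probability $k/h$.
   - An accepted node picks one of these $k$ neighbors uniformly, joins wave $t$ of that neighbor's snowball, and ceases to be free.
3. **(Counts)** Read all pairs between the last wave of group 3 and the last waves of groups 1 and 2. For $i=1,2$, let $C_i$ be the $r\times r'$ matrix of edge counts between the last waves of the snowballs of group $i$ and those of group 3.
4. **(Selection)** Let $\hat K$ be the number of singular values of $C_1C_2^\top$ that exceed $L^{14}\rho bb'\sqrt{rr'}$.

Reading $K$ from a matrix of collisions follows the idea of [4]. The use of two count matrices plays the role of diagonal deletion in [9].

**Proposition 1 (Number of entries read).** *Under (A1)–(A3) and (2.1), Algorithm 1 reads at most $L^9\{rb\,r'b'+(rb+r'b')/\rho\}$ entries with probability tending to one.*

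We stop the algorithm if it reaches this budget.

## 3. Theoretical properties

### 3.1. Basic assumptions and required subsampling size

Fix $c_0\in(0,1/4]$, and write $\Pi=\mathrm{diag}(\pi)$.

- **(A1)** (Range) The sequences $\rho=\rho_N$ and $\lambda=\lambda_N$ satisfy $(1+c_0)/N\le\rho\le1/4$ and $0<\lambda\le1-c_0$.
- **(A2)** (Balance level) $\min_k\pi_k\ge c_0$. In particular, $K\le1/c_0$.
- **(A3)** (Density and signal) $\max_k(B\pi)_k\le\rho$, and every singular value of $\Pi^{1/2}B\Pi^{1/2}$ is at least $\rho\lambda$.

Let $\Theta$ be the class of models satisfying (A2) and (A3). A design may depend on $(N,\rho,\lambda)$. Its *risk* is $\sup_\Theta P(\hat K\ne K)$.

**Proposition 2 (Subsample size).** *There is an absolute constant $C_*$ with the following property. Under (A1), if $N$ is large and $Q^*\le N^2L^{-C_*}$, then some shapes satisfy (2.1) and have budget at most $L^{C_*}Q^*$.*

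### 3.2. Consistency

**Theorem 1 (Consistency).** *Under (A1) and (2.1), the risk of Algorithm 1 tends to zero.*

Theorem 1 and Propositions 1 and 2 are proved in Appendix B.

### 3.3. Lower bound for adaptive designs

We first study a testing problem. Let $\mathcal H$ be the complete graph or a complete bipartite graph on $[N]$, and allow only pairs of $\mathcal H$ to be read. Under $P_0$ these pairs are independent edges with probability $\rho\le1/2$. Under $P_1$ the probabilities are $\rho(1+\lambda\xi_u\xi_v)$, where the $\xi_u$ are hidden independent uniform signs. Let $Z$ be the likelihood ratio of the answers seen by a design.

For a one-shot design, $E_0Z^2$ can be computed by orthogonality. Adaptivity destroys this orthogonality, because the design can pursue the cycles that look promising. Our substitute compares $Z$ with a sum of positive terms in which an edge carries weight about $\lambda^2$.

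Call a node *reached* once an edge at it has been seen. An edge is a *cross edge* if both ends were reached before it was read. Otherwise it is a *tree edge*, and one previously unreached end is declared the child of the other end. Tree edges form a rooted forest. Put

$$
p=\lceil4L^2\rceil,\qquad R=23p^2,\qquad \omega=4R^2,\qquad \theta_1=(1+1/L)^3\theta .
$$

Give weight $\theta_1$ to a tree edge and $\omega\theta$ to a cross edge. Give weight $\omega^{1+k}\rho\theta$ to an observed non-edge with $k\in\{0,1,2\}$ currently reached ends. The weight of a set of pairs is the product of their weights. Let $\Gamma$ be the final total weight of all sets of read pairs in which every node has even degree.

**Theorem 2 (Likelihood ratio under adaptive sampling).** *For all large $N$, all $\rho\le1/2$ and $\lambda\in(0,1]$, and every design,*

$$
E_0\big(Z^{2p}/\Gamma^{p-1}\big)\le e^{3/N}.
$$

The proof is in Appendix C.1. The statement is in the spirit of information percolation [1, 18], which concerns a fixed observation graph. The proof uses self-normalization, as in [7]. It remains to show that no design can collect much cycle weight.

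**Theorem 3 (Indistinguishability).** *Fix $c,\delta>0$. Suppose that $d\ge1+c$, $\rho\le1/2$, $\lambda\le1-c$ and $L/\rho\le Q\le N^2$. Suppose also that $\mathrm{SNR}(m_1,m_2)\le N^{-\delta}$ whenever $\mathrm{cost}(m_1,m_2)\le Q$. If $Q\le\rho^{-2}$ or $\mathcal H$ is bipartite, then for every design reading at most $Q$ pairs, the total variation distance between the laws of its answers under $P_0$ and $P_1$ tends to zero.*

The proof is in Appendix C.2. Applying the theorem to suitable members of $\Theta$ gives the lower bound.

**Theorem 4 (Lower bound).** *Assume (A1) and fix $\varepsilon>0$.*

*(a) Every design reading at most $N^{-\varepsilon}Q^*$ entries has risk at least $1/2-o(1)$.*

*(b) A design reading at most $N^{-\varepsilon}\min(Q^*,\rho^{-2})$ entries has this risk already on two models: one community, and two symmetric assortative communities.*

**Corollary 1 (Minimax subsample size).** *Assume (A1) and $Q^*\le N^2L^{-C_*}$. Then $K$ can be identified consistently over $\Theta$ from $L^{C_*}Q^*$ entries, but not from $N^{-\varepsilon}Q^*$ entries for any fixed $\varepsilon>0$.*

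For comparison, the standard second moment argument gives the one-shot rate.

**Proposition 3 (One-shot designs).** *Under (A1), a one-shot design reading $o(\rho^{-2}\lambda^{-4})$ entries has risk at least $1/2-o(1)$. If $d\lambda^2\ge L^{35}$, then Algorithm 1 with depth zero is one-shot and is consistent with $\rho^{-2}\lambda^{-4}\,\mathrm{polylog}\,N$ entries.*

Theorem 4 and Proposition 3 are proved in Appendices C.3 and C.4.

## 4. Examples

The following evaluations of (1.1) are analytic. We report no simulations.

**Example 1 (Fixed signal and growing degree).** Let $\lambda$ be fixed, $\rho\to0$ and $d\to\infty$. This covers the sparsity regime of [8] when the connectivity matrix is nonsingular. Since $g(m)\le m$, we have $Q^*\ge\rho^{-3/2}$. Let $j$ be the least integer with $(d\theta)^j\ge(\rho\theta)^{-1/2}$. Then $m_1=m_2=(\rho\theta)^{-1/2}\theta^{-j}=\rho^{-1/2+o(1)}$ is feasible. Hence $Q^*=\rho^{-3/2+o(1)}$.

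**Example 2 (Weak signal).** If $N\ge\rho^{-3/2}\lambda^{-4}$, then

$$
Q^*=\begin{cases}\rho^{-3/2}\lambda^{-3},&\lambda\ge\rho^{1/6},\\ \rho^{-1}\lambda^{-6},&\rho^{1/4}\le\lambda\le\rho^{1/6},\\ \rho^{-3/2}\lambda^{-4},&\lambda\le\rho^{1/4}.\end{cases}
$$

Indeed, $g(m)\le\max(1,m\theta^2)$, with equality for $m\le d$. Consider a feasible pair of cost $Q$. If both $m_i$ exceed $\theta^{-2}$, then $\rho^{-1}\theta^{-3}\le m_1m_2\le\min(Q,\rho^2Q^2)$. Otherwise feasibility gives $Q\ge\rho^{-3/2}\theta^{-2}$. The displayed values are attained by $m_1=m_2=\rho^{-1/2}\theta^{-3/2}$ in the first two regimes, and by $(m_1,m_2)=(\rho^{-1/2}\theta^{-2},1/\rho)$ in the third.

**Example 3 (The effect of adaptivity).** If $d\lambda^4\le1$, then $g\equiv1$ and $Q^*=\min(N^2,\rho^{-2}\lambda^{-4})$, the one-shot rate.

Suppose instead that $d\lambda^4\ge N^\delta$ and $\rho\le N^{-\delta}$. Take $m_1=N^{-\delta/2}/(\rho\theta^2)$ and $m_2=\min(m_1,1/\rho)$. Then $m_1g(m_1)\ge1/(\rho\theta^2)$ and $m_2g(m_2)\ge1/\rho$. Hence $Q^*\le N^{-\delta/2}\rho^{-2}\lambda^{-4}$.

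**Example 4 (Bounded degree).** If $d$ and $\lambda$ are fixed and $d\lambda^4>1$, then $mg(m)\asymp m^{2\log(d\theta)/\log d}$. Hence $Q^*\asymp N^{1+\log d/\{2\log(d\lambda^2)\}}$.

## 5. Concluding remarks

For balanced SBMs of full rank, (1.1) gives the minimax number of node pairs needed to identify $K$, with the precision stated in Corollary 1. It is attained by node-pair subsampling between snowball samples.

Several questions remain. First, Theorem 4 is uninformative when $Q^*=N^{o(1)}$, and we prove no upper bound when $Q^*$ is within a polylogarithmic factor of $N^2$. Second, for budgets above $\rho^{-2}$ our hard models are not assortative, and the assortative subclass may be easier there. Third, the design uses $\rho$ and $\lambda$, and its logarithmic factors would have to be reduced for practical use. Finally, degree correction and a diverging $K$ are not covered.

## Appendix A. Necessary notations and lemmas

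### A.1. Notations

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value. "With high probability" (w.h.p.) means with probability tending to one, uniformly over models and designs. Constants $C$ may depend on the fixed parameters, and $N$ is large. The function $g$ is nondecreasing, $g\ge1$, and $g(tm)\le tg(m)$ for $t\ge1$.

### A.2. Useful lemmas

**Lemma 1 (Predictable sums).** *Let $A_t\in\{0,1\}$ be adapted, with conditional means at most $2\rho$. Let $c_t\in[0,1]$ be predictable. Then $P(\sum c_tA_t>4\rho\sum c_t+u)\le e^{-u}$.*

*Proof.* The conditional mean of $e^{c_tA_t}$ is at most $1+4\rho c_t\le e^{4\rho c_t}$. Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma 2 (Growth).** *Let $x_0=1$ and $d_t\ge1$. Suppose that, given the past, $x_t$ is a sum of independent indicators with mean at most $(1+L^{-3})d_tx_{t-1}$. Then, with probability at least $1-N^{-2}$, we have $x_t=O(L^3d_1\cdots d_t)$ for all $t\le CL$.*

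*Proof.* By Bernstein's inequality, $x_t\le(1+2/L)d_tx_{t-1}+O(L^2)$ with probability at least $1-N^{-3}$. Iterate this bound. ∎

**Lemma 3 (Tropp [20]).** *Let $X=\sum_kX_k$ be a sum of independent centered $r\times r$ random matrices, and let $v=\max(\|EXX^\top\|,\|EX^\top X\|)$. Then, for an absolute constant $C$,*

$$
(E\|X\|^2)^{1/2}\le C\sqrt{v\log(2r)}+C\log(2r)\,(E\max_k\|X_k\|^2)^{1/2}.
$$

For the next lemma, let $f(a,\alpha)=a^{2p}/\alpha^{p-1}$ for $\alpha>0$, and let $f(0,0)=0$.

**Lemma 4 (One-step inequality).** *Let $x$ be a centered random variable with $|x|\le1$, and put $\gamma=R^2(x^2+Ex^2)$. For $(a,\alpha)$ and $(b,\beta)$ in the domain of $f$,*

$$
Ef(a+xb,\alpha+\gamma\beta)\le f(a,\alpha)+N^{-3}f(b,\beta).
$$

*Proof.* Write $F=f(a+xb,\alpha+\gamma\beta)$. On the event $|xb|>|a|$,

$$
F\le\frac{(2|xb|)^{2p}}{(R^2x^2\beta)^{p-1}}\le4^pR^{1-p}f(b,\beta).
$$

This settles the case $a=0$, and the case $b=0$ is trivial. Otherwise put $z=xb/a$ and $s=Ez^2$. On the event $|z|\le1$, we bound $F$ by a quadratic in $z$ that is nonnegative on the whole line.

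*Case 1: $b^2/\beta\le Ra^2/\alpha$.* Then $\gamma\beta/\alpha\ge R(z^2+s)$. Taylor's formula and $(1+|z|)^2\le(1+1/p)(1+pz^2)$ give, for $|z|\le1$,

$$
(1+z)^{2p}\le(1+pz)^2+22p^2z^2(1+pz^2)^{p-2}\le(1+Rz^2)^{p-2}(1+2pz+Rz^2).
$$

Hence $F\le f(a,\alpha)(1+2pz+Rz^2)/(1+Rs)$. The right side has mean $f(a,\alpha)$.

*Case 2: $b^2/\beta>Ra^2/\alpha$.* The binomial theorem gives $F\le f(a,\alpha)(1+2pz+4^pz^2)$ for $|z|\le1$. Moreover, $sf(a,\alpha)\le b^2(a^2/\alpha)^{p-1}\le R^{1-p}f(b,\beta)$.

In both cases $EF\le f(a,\alpha)+2\cdot4^pR^{1-p}f(b,\beta)$, which proves the lemma. ∎

**Lemma 5 (Scaling).** *If $\mathrm{cost}(m_1,m_2)\le Q<Q^*$, then $\mathrm{SNR}(m_1,m_2)\le Q/Q^*$.*

*Proof.* Let $1\le t<Q^*/Q$. Since $Q^*\le N^2$, there are $m_i'\in[m_i,\min(N,tm_i)]$ with $m_1'm_2'=tm_1m_2$. Their cost is at most $tQ<Q^*$. Hence $1>\mathrm{SNR}(m_1',m_2')\ge t\,\mathrm{SNR}(m_1,m_2)$. ∎

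## Appendix B. Demonstrations of Algorithm 1

### B.1. Proof of Proposition 1 and Theorem 1

Condition on the labels. W.h.p. community $k$ has $N\pi_k(1\pm L^{-3})$ nodes and contains at least a fraction $c_0/2$ of the roots of each group. Note that $B_{kl}\le\rho/c_0$.

The proof has three steps. Steps 1 and 2 are written for a group of shape $(r,j,b)$, with $b_t=d_1\cdots d_t$. Since $d^{j-1}<N$, we have $j=O(L)$ and $h^j\le2L^2$.

**Step 1 (sizes).** By Lemma 2, w.h.p. wave $t$ of every snowball has at most $L^4b_t$ nodes. By (2.1), the number $n_k$ of free nodes with label $k$ is therefore always $N\pi_k\{1+O(L^{-3})\}$.

The conditional mean of the number of pairs read for wave $t$ is at most $L^4rb_t/\rho$. Step 3 of the algorithm reads at most $2L^8rb\,r'b'$ pairs. Markov's inequality now proves Proposition 1.

**Step 2 (composition of the waves).** Let $Y_t$ be the $K\times r$ matrix that counts the labels in wave $t$ of each snowball, and let $H_t=Y_tY_0^\top$.

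Fix $t\ge1$ and a free node with label $k$. Let $X$ be the number of edges seen between it and wave $t-1$. Let $X_{-u}$ be the same count without a given node $u$ of that wave, whose label is $l$. With $q=d_t/d$, the free node is accepted through $u$ with probability

$$
\frac{qB_{kl}}hP(X_{-u}\le h-1)=\frac{qB_{kl}}h\big\{P(X\le h-1)+qB_{kl}P(X_{-u}=h-1)\big\}.
$$

We have $EX\le L^4rb_t/(c_0N)\le L^{-3}$. So the first term in braces is $1-O(L^{-3})$, and it does not depend on $l$. The second term is at most $N^{-1/2}/c_0$ if $h=1$, and at most $L^{-3(h-1)}$ otherwise. Both bounds are $O(\lambda L^{-3})$, because $d\theta^2>1$ forces $\lambda>N^{-1/4}$. Consequently,

$$
E(\Pi^{-1/2}H_t\mid\text{past})=\frac{qN}h\big\{D\,\Pi^{1/2}B\Pi^{1/2}+O(\rho\lambda L^{-3})\big\}\Pi^{-1/2}H_{t-1},
$$

where $D=I+O(L^{-3})$ is diagonal.

Given the past, each entry of $H_t$ is a sum of independent indicators. With probability at least $1-N^{-1}$, it is within $C(L^5rb_t)^{1/2}$ of its mean. Put $z_t=\sigma_K(\Pi^{-1/2}H_t)/(rb_t\lambda^th^{-t})$. Using (A3) and $b_t\theta^t\ge1$, we get

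$$
z_t\ge(1-CL^{-3})z_{t-1}-CL^{9/2}r^{-1/2}.
$$

Since $z_0\ge c_0/2$, $r\ge L^{12}$ and $j=O(L)$, it follows that $z_j\ge c_0/4$. As $\|Y_0\|\le\sqrt r$,

$$
\sigma_K(Y_j)\ge C^{-1}L^{-2}\sqrt r\,b\lambda^j. \tag{B.1}
$$

**Step 3 (singular values).** Condition also on the snowballs, and let $Y^{(i)}$ be the final composition matrix of group $i$. Every pair read so far has an end in a wave that is not a last wave. Hence the entries of $C_1$ and $C_2$ are independent sums of independent indicators, with means at most $\nu=L^9\rho bb'$.

The mean of $C_i$ is $M_i=Y^{(i)\top}BY^{(3)}$. It has rank $K$, and (B.1) gives

$$
\sigma_K(M_i)\ge s:=L^{-5}\sqrt{rr'}\,\rho bb'\lambda^{j+j'+1}.
$$

Put $\chi=\nu\sqrt{rr'}$. By (2.1), $s^2\ge L^6\chi$ and $\chi\ge\max(1,r\nu)$.

Let $\Delta_i=C_i-M_i$, and let the columns of $V$ be an orthonormal basis of the row space of $Y^{(3)}$. Then

$$
C_1C_2^\top=(C_1V)(C_2V)^\top+\Delta_1\Delta_2^\top-(\Delta_1V)(\Delta_2V)^\top. \tag{B.2}
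$$

Since $E\|\Delta_iV\|_F^2\le Kr\nu$, w.h.p. $\|\Delta_iV\|^2\le L\chi$. So the first term of (B.2) has rank $K$, and its $K$-th singular value is at least $(s-\sqrt{L\chi})^2\ge L^6\chi/2$.

Next, write $\Delta_1\Delta_2^\top$ as a sum over the $r'$ columns and apply Lemma 3, with $v\le rr'\nu^2=\chi^2$. The following bounds hold with probability at least $1-N^{-10}$.

- If $\nu\ge1$, all entries of $\Delta_i$ are $O(L\sqrt\nu)$.
- If $\nu<1$, all entries are $O(L)$, and all columns have $\ell_1$ norm $O(r\nu+L)$.

Thus the largest squared column norm of $\Delta_i$ has mean $O(L^2\chi)$. As $\Delta_1$ and $\Delta_2$ are independent, Lemma 3 gives $\|\Delta_1\Delta_2^\top\|\le L^4\chi$ w.h.p.

By Weyl's inequality, exactly $K$ singular values of $C_1C_2^\top$ exceed $L^5\chi$. This is the threshold of Algorithm 1. ∎

### B.2. Proof of Proposition 2

Take $C_*=208$, and let $m_1\ge m_2$ attain (1.1). Then $m_2\le NL^{-104}$. Replace $m_1$ by $\min(m_1,NL^{-22})$, which leaves $\mathrm{SNR}\ge L^{-44}$.

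Let $j_i$ be the least maximizer in $g(m_i)$, and put $b_i=\min(m_i,d^{j_i})$. If $j_i\ge1$, minimality gives $\theta^{-2}<b_i/d^{j_i-1}\le d$, as a shape requires. Take

$$
r_1=\lceil L^{12}m_1/b_1\rceil,\qquad r_2=\lceil L^{94}m_2/b_2\rceil,
$$

and order the two shapes by their numbers of roots. Since $b_i\theta^{2j_i}=g(m_i)$, condition (2.1) holds. The budget is at most $L^{116}Q^*$. ∎

## Appendix C. Theoretical proof of the lower bound

After conditioning on its external randomness, we may assume that the design is deterministic. We may also assume that it reads a fixed number of distinct pairs $e_1,e_2,\dots$.

### C.1. Proof of Theorem 2

Put $x_e=\lambda(A_e-\rho)/(1-\rho)$. Given the signs, the likelihood ratio is the product of $1+x_{uv}\xi_u\xi_v$ over the pairs read.

For $T\subset[N]$, consider the subsets $F$ of $\{e_1,\dots,e_t\}$ whose set of odd-degree nodes is $T$. Let $Z_t(T)$ be the sum of $\prod_{e\in F}x_e$ over these subsets, and let $\Gamma_t(T)$ be their total weight at time $t$. Averaging over the signs shows that $Z$ is the final value of $Z_t(\emptyset)$. Also, $\Gamma_t(T)=0$ implies $Z_t(T)=0$. Define

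$$
\Phi_t=\sum_{T\subset[N]}f\{Z_t(T),\Gamma_t(T)\},\qquad\Phi_0=1.
$$

Fix the past and a set $T$, and let $e=e_t$. Let $(a,\alpha)$ and $(b,\beta)$ be the values of $(Z_{t-1},\Gamma_{t-1})$ at $T$ and at $T\triangle e$. Then $Z_t(T)=a+x_eb$.

Let $\gamma=R^2(x_e^2+E_0x_e^2)$. It is at most $\omega\rho\theta$ if $A_e=0$, and at most $\omega\theta$ if $A_e=1$. Weights never decrease with time. There are three cases.

*Case 1: $e$ is a non-edge or a cross edge.* Then $\Gamma_t(T)\ge\alpha+\gamma\beta$.

*Case 2: $e$ is a tree edge whose child $v$ is not in $T$.* Every set counted by $\beta$ contains a pair at $v$. That pair is a non-edge, and its weight has just been multiplied by at least $\omega$. So $\Gamma_t(T)\ge\alpha+\theta_1\omega\beta\ge\alpha+\gamma\beta$.

*Case 3: $e$ is a tree edge whose child is in $T$.* The same reasoning gives $\Gamma_t(T)\ge\omega\alpha+\theta_1\beta$. If $|a|\le\lambda|b|/L$, then

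$$
f\{Z_t(T),\Gamma_t(T)\}\le(1+1/L)^{2p}\theta^p\theta_1^{1-p}f(b,\beta)\le(1+1/L)^{3-p}f(b,\beta)\le N^{-3}f(b,\beta).
$$

Otherwise the left side is at most $(1+L)^{2p}\omega^{1-p}f(a,\alpha)\le N^{-3}f(a,\alpha)$.

In all three cases,

$$
f\{Z_t(T),\Gamma_t(T)\}\le f(a+x_eb,\alpha+\gamma\beta)+N^{-3}\{f(a,\alpha)+f(b,\beta)\}.
$$

Under $P_0$, $x_e$ is centered given the past. Apply Lemma 4 and sum over $T$, using that $T\mapsto T\triangle e$ is a bijection. This gives $E_0\Phi_t\le(1+3N^{-3})E_0\Phi_{t-1}$. There are at most $N^2$ steps, and the theorem follows. ∎

### C.2. Proof of Theorem 3

It suffices to show that $\Gamma\to1$ in probability under both laws. Indeed, choose $\eta_N\to0$ such that $G=\{\Gamma\le1+\eta_N\}$ has probability tending to one under both. By Theorem 2 and Jensen's inequality, $E_0(Z^2\mathbf 1_G)\le1+o(1)$. Also, $E_0(Z\mathbf 1_G)=P_1(G)\to1$. Hence $Z\mathbf 1_G\to1$ in $L^2(P_0)$, and the total variation distance $E_0(1-Z)_+$ tends to zero.

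Every set of pairs with even degrees is a disjoint union of cycles. So $\log\Gamma$ is at most the total weight of the cycles of read pairs. We bound this weight in five steps.

Put $\psi=N^{-\delta}$ and $m=\min(N,\rho Q)$. The symbol $\lesssim$ hides a factor $L^C$, where $C$ depends only on $c$ and $\delta$. Under $P_1$ we condition on signs for which all expected degrees are at most $(1+L^{-3})d$, which holds w.h.p. Lemma 1 then applies under both laws. We use it with $u=CL$ for polynomially many sequences at once. All bounds below hold w.h.p.

**Step 1 (basic bounds).** At most $5\rho Q$ edges are seen, so at most $10m$ nodes are reached. By Lemma 2, every ball of radius $j$ in the underlying random graph has at most $L^4d^j$ nodes.

Let $U_j$ be the $0$–$1$ matrix with $(U_j)_{uw}=1$ when $w$ is the $j$-th ancestor of $u$, with $U_0=I$. Each row has at most one nonzero entry, and each column has $\lesssim\min(m,d^j)$ of them. Put $U=\sum_j\theta_1^jU_j$.

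For $j\le CL$ we have $\theta_1^j=O(\theta^j)$, and the sum of $\theta_1^j$ over $j>CL$ is at most $N^{-1}$. Therefore

$$
\sum_j\theta_1^j\min(x,d^j)^{1/2}\lesssim g(x)^{1/2}\quad(1\le x\le N),\qquad\|U\|^2\lesssim g(m). \tag{C.1}
$$

Call the budget *small* if $Q\le\rho^{-2}$. Then $m=\rho Q$ and $m^2\le Q$, so

$$
\rho\theta\,mg(m)\le\psi^{1/2}. \tag{C.2}
$$

Otherwise call it *large*. Then $m^2\ge Q$ and $m\ge Q/m\ge1/\rho$. Any $m_1,m_2\in[1,m]$ with $m_1m_2\le Q$ can be increased within $[1,m]$ until their product is $Q$. Hence

$$
(\rho\theta)^2Q\,g(m_1)g(m_2)\le\psi. \tag{C.3}
$$

Let $S$ be the symmetric $0$–$1$ matrix of read pairs. Let $P_{uv}$ be the total weight of the simple paths of seen edges from $u$ to $v$, with $P_{uu}=1$.

**Step 2 (paths).** We show that, entrywise,

$$
P\le UWU^\top\quad\text{for a nonnegative matrix }W\text{ with }\|W\|\lesssim1. \tag{C.4}
$$

A path consists of cross edges separated by *segments* in the forest. A segment climbs $j\ge0$ steps to its top and then descends $j'\ge0$ steps. We call $j$ and $j'$ its arms. Its weight is at most the corresponding entry of $UU^\top$.

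*Large budget.* Let $A^\times$ be the adjacency matrix of the cross edges, and let $X=\omega\theta U^\top A^\times U$. Paths with $k$ cross edges contribute at most $UX^kU^\top$. It is therefore enough to prove $\|X\|\lesssim\psi^{1/2}$ and to take $W=\sum_kX^k$.

Consider the pairs read when both ends were already reached. For a power of two $s\le10m$, put the ordered pair $(u,v)$ in class $s$ if it is the $i$-th such pair at $v$, where $s\le i<2s$. Membership is predictable. The class has at most $s$ pairs in each column and at most $\min(10m,2Q/s)$ in each row. Set

$$
m_2=\min\{m,\max(s,Q/m)\},\qquad m_1=Q/m_2 .
$$

Both numbers lie in $[1/\rho,m]$. By Lemma 1, the matrix $A^{(s)}$ of edges in class $s$ has row sums $\lesssim\rho m_1$, column sums $\lesssim\rho m_2$, and total sum $\lesssim\rho Q$.

Hence $U_j^\top A^{(s)}U_{j'}$ has row sums $\lesssim\rho m_1\min(m_2,d^j)$ and column sums $\lesssim\rho m_2\min(m_1,d^{j'})$. Its squared norm is at most the product of these two bounds. Summing over $j$, $j'$ and $s$, and using (C.1) and (C.3), we obtain $\|X\|\lesssim\psi^{1/2}$.

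*Small budget.* Put $\eta=\delta/4$. Call an arm $j$ *light* if $\rho m\min(m,d^j)\le N^{-\eta}$, and *heavy* otherwise. Call a segment light if both its arms are light.

Each node is joined by light segments to at most $n_0\lesssim N^{-\eta}/(\rho m)$ nodes. If all arms are light, this follows from the bound $10m$ on reached nodes. Otherwise there are $O(L)$ light arms, and it follows from the column bound for $U_j$.

We claim that, for a constant $k_0$, there is no chain of $k_0$ distinct cross edges with consecutive ones joined by light segments. Number the nodes in the order in which they are reached. Encode a light segment by the number of its earlier end, the rank of its later end among the light neighbors of the earlier one, and an orientation. Encode the two outer ends of the chain by their numbers. There are at most $N^2(20mn_0)^{k_0-1}$ codes.

The ancestors of a node are fixed when it is reached. Thus, for a fixed code, each node of the chain is recognized as soon as it is reached. Each of the $k_0$ pairs is then recognized before it is read as a potential cross edge. So the code occurs with probability at most $(2\rho)^{k_0}$. The claim follows with $k_0=\lceil3/\eta\rceil+1$.

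For an oriented cross edge $e=(u,v)$, put $V^-_{ew}=\sqrt{\omega\theta}\,U_{uw}$ and $V^+_{ew}=\sqrt{\omega\theta}\,U_{vw}$. Split $V^\pm=V_l^\pm+V_h^\pm$ into light and heavy arms. By Lemma 1, the number of cross-edge ends among the depth-$j$ descendants of any node is $\lesssim1+\rho m\min(m,d^j)$. With (C.1) and (C.2), this gives

$$
\|V_l^\pm\|\lesssim1,\qquad\|V_h^\pm\|^2\lesssim N^\eta\rho\theta\,mg(m)\le N^{-\delta/4}.
$$

Let $G_l=V_l^+(V_l^-)^\top$, $G_h=V^+(V^-)^\top-G_l$ and $G_*=\sum_{i<k_0}G_l^i$. By the claim, a path has fewer than $k_0$ consecutive light segments between its cross edges. So $P\le UWU^\top$ with

$$
W=I+(V^-)^\top G_*\sum_{i\ge0}(G_hG_*)^i\,V^+.
$$

Since $\|G_*\|\lesssim1$ and $\|G_h\|\lesssim N^{-\delta/8}$, (C.4) follows.

**Step 3 (traces of order at least two).** We show that

$$
\rho\theta\,\|U^\top SU\|_F\lesssim\psi^{1/4}. \tag{C.5}
$$

For a small budget, pairs of reached nodes contribute at most $10m\|U\|^2$ to the norm. An unreached node has no proper ancestor, so the other pairs contribute at most $2\|U\|\sqrt Q$. Now use (C.1), (C.2) and $\rho Q=m$.

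For a large budget, let $s$ be a power of two, and let $S^{(s)}$ retain the rows of $S$ whose sums lie in $[s,2s)$. There are at most $2Q/s$ such rows. The entries of $U_j^\top S^{(s)}U_{j'}$ sum to at most $2Q$, and each is

$$
\lesssim\min(m,Q/s,d^j)\,\min(m,s,d^{j'}).
$$

The squared Frobenius norm is at most the sum of the entries times the largest entry. Now (C.1) and (C.3) give (C.5).

By (C.4) and (C.5), for all $k\ge2$,

$$
(\rho\theta)^k\,\mathrm{tr}\{(SP)^k\}\le\big(\rho\theta\|U^\top SU\|_F\|W\|\big)^k\le(L^C\psi^{1/4})^k. \tag{C.6}
$$

**Step 4 (trace of order one).** We show that

$$
\rho\theta\,\mathrm{tr}(SP)\lesssim\psi^{1/2}. \tag{C.7}
$$

For a small budget, only pairs of reached nodes contribute. So $\mathrm{tr}(SP)\le10m\|U\|^2\|W\|$, and (C.2) applies.

For a large budget, $\mathcal H$ is bipartite, so only paths of odd length contribute. For a large constant $k_1$, the paths with at least $k_1$ cross edges have total weight at most $2N\|U\|^2\|X\|^{k_1}\le\psi$. There are only $N^{O(k_1)}$ other paths. A path of length $\ell$ has weight at most $(\omega\theta)^\ell$, and $\theta^2\le\psi$ by (C.3). Thus paths longer than a constant $\ell_0$ contribute $O(\psi)$.

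Let $n_\ell(u,v)$ be the number of seen paths of length $\ell$ from $u$ to $v$. It remains to bound $\rho\theta^{\ell+1}\sum_{u,v}S_{uv}n_\ell(u,v)$ for odd $\ell\le\ell_0$.

**Step 4.1 (pairs joined by many paths).** This is an adaptive form of the argument behind polynomial concentration [14]. Fix $u$, $v$, a set $F$ of fewer than $\ell$ pairs, and an integer $\tau\in[1,N^\ell]$.

Let $y_t=0$ if $e_t\in F$. Otherwise let $y_t$ count the $u$–$v$ paths of length $\ell$ that contain $F\cup\{e_t\}$ and whose other pairs are edges seen before time $t$. This sequence is predictable. By Lemma 1, simultaneously for all these choices,

$$
\sum_tA_{e_t}y_t\mathbf 1(y_t\le\tau)\le4\rho\sum_ty_t+\Lambda\tau/2,\qquad\Lambda=CL.
$$

Suppose that $n:=n_\ell(u,v)>\Lambda^\ell$. Let $n(F)$ count the seen $u$–$v$ paths of length $\ell$ that contain $F$. Choose a maximal $F$ with $n(F)\ge n\Lambda^{-|F|}$. Then $F$ consists of seen edges, $|F|<\ell$, and $n(F)>\Lambda$.

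Counting each path at its last edge outside $F$ gives $n(F)=\sum_tA_{e_t}y_t$. By maximality, $y_t<n(F)/\Lambda$ whenever $A_{e_t}=1$. Taking $\tau=\lfloor n(F)/\Lambda\rfloor$ yields $n(F)\le8\rho\sum_ty_t$.

Each path counted by $y_t$ consists of a seen path, a read pair and another seen path. Hence $\theta^\ell n\lesssim\rho\theta(PSP)_{uv}$. By (C.6), such pairs contribute $\lesssim(\rho\theta)^2\,\mathrm{tr}\{(SP)^2\}\lesssim\psi^{1/2}$.

**Step 4.2 (the other pairs).** Let $\hat A$ be the adjacency matrix of the seen edges, and let $w_\ell=\mathbf 1^\top\hat A^\ell\mathbf 1$. The remaining pairs contribute $\lesssim\rho\theta^{\ell+1}\min(Q,w_\ell)$. We claim that

$$
w_\ell\lesssim\rho Q\,D^{\lfloor\ell/2\rfloor},\qquad D=\max(d,\rho^2Q). \tag{C.8}
$$

Apply Lemma 1 to the underlying graph with $u=2L(|I|+|J|)$. A union bound gives, for all node sets $I$ and $J$,

$$
\mathbf 1_I^\top\hat A\mathbf 1_J\le4\rho|I||J|+4L(|I|+|J|).
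$$

So the nodes with more than $8\rho|I|+8L$ neighbors in $I$ have at most $8L|I|$ such neighbors in total. Integrate this over the level sets of a vector $z\ge0$. We obtain $\hat Az=z'+z''$ with $z',z''\ge0$ and

$$
\|z'\|_1\le8L\|z\|_1,\qquad\|z''\|_\infty\le8\rho\|z\|_1+8L\|z\|_\infty.
$$

Say that $z$ has *type* $(x,y)$ if $\|z\|_1\lesssim\rho QD^x$ and $\|z\|_\infty\lesssim D^y$. Degrees are $\lesssim d$ and there are at most $5\rho Q$ edges. So such a vector satisfies $\|\hat Az\|_1\lesssim\rho QD^{\min(x+1,y)}$ and $\|\hat Az\|_\infty\lesssim D^{y+1}$. Therefore $z'$ has type $(x,y+1)$, and $z''$ has type $(\min(x+1,y),\max(x+1,y))$. In both cases the sum of the two indices rises by one.

The indicator of the reached nodes has type $(0,0)$. Hence $\hat A^\ell\mathbf 1$ is a sum of $2^\ell$ vectors of integer types $(x,y)$ with $x+y=\ell$. Each is supported on at most $10\rho Q$ nodes, so its $\ell_1$ norm is $\lesssim\rho QD^{\min(x,y)}$. This proves (C.8).

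For $\ell=2k+1$, (C.8) and (C.3) give

$$
\rho\theta^{\ell+1}\min(Q,w_\ell)\lesssim(\rho\theta)^2Q\big\{\theta^{2k}\min(1/\rho,d^k)+(\rho^2\theta^2Q)^k\big\}\le(\rho\theta)^2Q\{g(m)+1\}\le2\psi.
$$

This completes the proof of (C.7).

**Step 5 (total weight of the cycles).** The cycles with exactly $k\ge1$ non-edges have total weight at most $(\omega^3\rho\theta)^k\,\mathrm{tr}\{(SP)^k\}$. By (C.6) and (C.7), the sum over $k$ tends to zero.

A cycle of seen edges is completed by a cross edge. So the conditional means of the increments of the total weight of such cycles sum to at most $2\omega\rho\theta\,\mathrm{tr}(SP)$, which tends to zero in probability. Stopping before this predictable sum exceeds a small constant, and applying Markov's inequality, shows that the weight itself tends to zero in probability. Hence $\Gamma\to1$ under both laws. ∎

### C.3. Proof of Theorem 4

Let $\bar Q=Q^*$ in part (a) and $\bar Q=\min(Q^*,\rho^{-2})$ in part (b). Put $Q=N^{-\varepsilon/2}\bar Q$. If $\rho Q<L$, a design reading $N^{-\varepsilon}\bar Q$ entries w.h.p. sees no edge under any model in $\Theta$, and the claim follows. Assume therefore that $\rho Q\ge L$.

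*Part (b).* Let $\mathcal H$ be complete. Then $P_0$ and $P_1$ are members of $\Theta$ with $K=1$ and $K=2$. Lemma 5 and Theorem 3 show that they cannot be distinguished.

*Part (a).* If $d\le N^{\varepsilon/4}$, then $N^{-\varepsilon}Q^*\le N^{-\varepsilon/2}\min(Q^*,\rho^{-2})$, and part (b) applies. Otherwise give each node independent uniform signs $s_u$ and $\xi_u$. Compare the edge probabilities

$$
\rho(1-\lambda s_us_v)\qquad\text{and}\qquad\rho(1-\lambda s_us_v+\lambda\xi_u\xi_v-\lambda s_us_v\xi_u\xi_v).
$$

Their normalized eigenvalues are $\rho(1,-\lambda)$ and $\rho(1,-\lambda,\lambda,-\lambda)$. So they belong to $\Theta$, with $K=2$ and $K=4$.

Reveal the signs $s_u$ to the design. Pairs with $s_u=s_v$ then carry no information and can be simulated. The other pairs form the bipartite testing problem with $\rho'=\rho(1+\lambda)\le1/2$ and $\lambda'=2\lambda/(1+\lambda)\le1-c_0/2$.

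Since $d>N^{\varepsilon/4}$, the maximum defining $g$ is attained at some $j\le\lceil4/\varepsilon\rceil$. Passing to $(\rho',\lambda')$ therefore multiplies $\mathrm{SNR}$ by at most a constant and divides $\mathrm{cost}$ by at most two. By Lemma 5, Theorem 3 applies with $\delta=\varepsilon/3$. ∎

### C.4. Proof of Proposition 3

Use the two models of part (b). For a fixed set of $Q$ pairs, the $x_e$ are independent and centered under $P_0$, with variance at most $2\rho\theta$. Since $\|S\|_F^2=2Q$,

$$
\log E_0Z^2\le\sum_{k\ge3}(2\rho\theta)^k\,\mathrm{tr}(S^k)\le\sum_{k\ge3}(8\rho^2\theta^2Q)^{k/2}\to0 .
$$

This gives the first assertion. For the second, apply Theorem 1 and Proposition 1 with $j=j'=0$ and $r=r'=\lceil L^{25}/(\rho\theta)\rceil$. ∎
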